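# A Spectral Sampling Threshold for the Stability of Hierarchical Gradient Tracking in Fog Learning Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Semi-decentralized gradient tracking (SD-GT) trains a model over subnets of $m$ clients that gossip $K$ times per round, while a server contacts $h$ random clients per subnet. Its published guarantees concern the server model averaged over the sampling, and they put no lower limit on $h$. We ask how large $h$ must be for the model that the server actually holds to converge. The answer is governed by a spectral index of the gossip matrix. When the index is large, the variance of the server model blows up exponentially for every small step size, even with exact gradients. When it is small, the server model converges without heterogeneity assumptions, and the published factor $1/(p^2q)$ in the sampling and mixing rates improves to $1/p+1/q$. The critical sample size has order $(m/K)^{1/3}$ on rings, which are the worst bounded-degree graphs. It is bounded on two-dimensional tori and has order $\sqrt m$ in the worst case. A two-client example shows that the published theorems fail as stated. Finally, a one-line change to the uploaded message removes the threshold.

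## I. Introduction

In federated learning (FL), $n$ clients with private losses $f_i$ cooperate to solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x). \tag{1}$$

Semi-decentralized FL (SD-FL) groups the clients into subnets joined by cheap device-to-device (D2D) links, so that the server needs to contact only a few clients in each [3].

### A. Semi-Decentralized Gradient Tracking

Chen, Wang and Brinton [1], [2] introduced SD-GT to make SD-FL insensitive to data heterogeneity. Each client corrects its gradient with two tracking terms. One is updated over D2D links, and the other is overwritten by the server whenever the client is sampled.

The analysis in [1] follows the *expected* server model. Sampling enters its bounds only through the fraction of clients sampled. According to those bounds, a smaller step size compensates for any reduction in that fraction.

### B. The Sampling-Feedback Problem

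A client's report to the server includes the displacement of its model caused by gossip. These displacements cancel over a subnet but not over a sample, and they carry no factor of the step size. This creates a feedback loop:

1. A sampling error is written into the trackers of $h$ clients.
2. These clients keep it for about $m/h$ rounds, during which it pushes their neighborhoods away from the server model.
3. A displaced client is sampled and reset, and its neighbors pull it back.
4. Its next report contains this large movement, which feeds the next sampling error.

Taking expectations over the samples hides this loop. We therefore ask:

***How many clients per subnet must the server sample for its actual model to converge?***

### C. Outline and Summary of Contributions

Our answer uses the eigenvalues $\lambda_j$ of a subnet's gossip matrix, through the index

$$\chi=\sum_{j=1}^m\frac1{\big(h+mK(1-\lambda_j)\big)^2}. \tag{2}$$

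- If $\chi$ exceeds a constant, SD-GT with small steps and exact gradients is mean-square unstable on *every* smooth problem in which some client ever deviates from the server (Theorem 1).
- If $\chi$ and a local correction term are small, the actual server model converges (Theorem 2). The correction can be dropped on vertex-transitive graphs, and on all graphs once $h$ exceeds a multiple of $m^{1/3}$.
- We determine the order of the critical $h$ for rings, for bounded-degree graphs, and in the worst case (Corollary 1).
- We give a counterexample to Theorems 1–3 of [1] (Proposition 1), and a repair that converges for every $h\ge1$ at no extra cost (Theorem 3).

Sec. III describes the algorithm, Sec. IV states the results, and Sec. V compares rates. The appendices contain full proofs.

## II. Related Works

### A. Semi-Decentralized Federated Learning

Lin et al. [3] sample within subnets and broadcast the result to all clients. Rodio et al. [4] compare broadcasting with replying only to the sampled clients, as SD-GT does. Both works assume bounded heterogeneity and use no trackers, so the loop above does not arise. Wang and Chi [5] use gradient tracking, but their server rounds involve every client.

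### B. Gradient Tracking and Client Sampling

Drift correction under partial participation is well studied on star networks [6]–[8]. Refined spectral bounds are known for gradient tracking without a server [9], [10]. Neither setting combines gossip with random resets. We know of no earlier convergence theorem for the actual SD-GT iterate under sampling, and no earlier lower bound on its sample size.

### C. Mean-Square Stability of Networks

Random networks can be stable in mean and unstable in mean square [11], [12]. The stochastic small-gain viewpoint that we adopt is surveyed in [13]. Sums of inverse squared Laplacian eigenvalues, and their dependence on dimension, appear in the study of network coherence [14]. We also borrow Hoeffding's projection idea [15] and a spectral-measure argument of Lyons and Oveis Gharan [16].

Our setting has two additional difficulties. The losses are nonlinear, and the same sample both creates an error and decides where it is stored.

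## III. System Model

### A. Network Model and Timescales

There are $S$ subnets of $m$ clients each, so $n=Sm$. The gossip matrix is $W=\mathrm{diag}(W_1,\dots,W_S)$. Each round $t$ has $K$ local steps. The server then samples $h$ clients from every subnet, uniformly without replacement and independently of everything else.

Let $D^t$ be the diagonal indicator matrix of the sample, and put

$$r=h/m,\qquad \beta=1-r,\qquad N^t=D^t-rI.$$

The sampling parameter of [1] is $p=1-\beta^2\in[r,2r]$.

Client variables are $n\times d$ arrays, with $|b|^2=\|b\|_F^2/n$. A vector is identified with the array that repeats it in every row. The matrix $J$ averages within subnets, $\Pi=I-J$, and $\bar b$ is the average over all clients. The array $\nabla F(x)$ has rows $\nabla f_i(x_i)$.

### B. Learning Model

Let $\gamma$ be the step size and $\eta=K\gamma$. Let $g^{t,k}$ be the stochastic gradients at $x^{t,k}$, and $G^t=\frac1K\sum_kg^{t,k}$. In matrix form, the local updates of SD-GT are

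$$x^{t,k+1}=W\big(x^{t,k}-\gamma(g^{t,k}+y^t+z^t)\big),\qquad z^{t+1}=Wz^t+(W-I)G^t. \tag{3}$$

The clients' reports are

$$\tilde x^t=x^{t,K+1}-x^{t,1}+\eta y^t. \tag{4}$$

Let $a^t$ be the array that equals, on each subnet, the mean report of that subnet's sample. Then

$$\begin{aligned}x_g^{t+1}&=x_g^t+\bar a^t,\\ x^{t+1,1}&=(I-D^t)x^{t,K+1}+D^tx_g^{t+1},\\ \eta y^{t+1}&=(I-D^t)\eta y^t+D^t(a^t-\bar a^t).\end{aligned} \tag{5}$$

We use the initialization of [1], evaluated with exact gradients:

$$x^{1,1}=x_g^1=x^0,\qquad y^1=\nabla f(x^0)-J\nabla F(x^0),\qquad z^1=-\Pi\nabla F(x^0).$$

It follows that $Jz^t=0$ and $J\tilde x^t=-\eta JG^t$. Define the *report disagreement* $v^t=\Pi\tilde x^t$ and the *sampling error* $\alpha^t=a^t-J\tilde x^t$. Then

$$x_g^{t+1}=x_g^t-\eta\bar G^t+\bar\alpha^t. \tag{6}$$

### C. Gradient Reports

Our repair replaces (4) by

$$\tilde x^t=-\eta(G^t+z^t). \tag{7}$$

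This is (4) with the gossip displacement removed. Clients already compute it to update $z$. Its subnet averages are unchanged, so (6) still holds.

## IV. Analysis

### A. Assumptions

**Assumption 1 (Smoothness and noise).** Each $f_i$ is $L$-smooth, and $f^\star=\inf f$ is finite. Given the past, the stochastic gradients of each step are independent across clients, unbiased, and of variance at most $\sigma^2$.

**Assumption 2 (Mixing).** We have $m\ge4$. The matrix $W$ is symmetric and doubly stochastic, with $\|W-J\|_2^2\le1-q$ for some $q>0$. For a constant $\nu>0$, its eigenvalues are at least $-1+\nu$ and its diagonal entries are at most $1-\nu$.

The Metropolis weights $1/(1+\max\{\deg i,\deg j\})$ on connected graphs of maximum degree $\Delta$ satisfy Assumption 2 with $\nu=1/(\Delta+1)$. Throughout, $c$, $C$ and the constants hidden by $\lesssim$ and $\asymp$ are positive and depend only on $\nu$.

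Put $R_s=(hI+mK(I-W_s))^{-1}$, and define

$$\chi_-=\min_s\operatorname{tr}R_s^2,\qquad \chi_+=\max_s\Big(\operatorname{tr}R_s^2+\frac mh\max_i(R_s^2)_{ii}\Big). \tag{8}$$

Always $h^{-2}\le\chi_-\le m/h^2$ and $\chi_-\le\chi_+\le2m/h^2$. For identical subnets, $\chi_-=\chi$ and $\chi_+\le\chi+m/h^3$. If the weighted graph is also vertex-transitive, then $\chi_+\le2\chi$.

### B. Stability and Convergence Results

The first example meets all the assumptions of [1].

**Proposition 1 (Two clients).** *Let $S=h=K=1$, $m=2$, $x^0=1$, and*

$$W=\begin{pmatrix}1/5&4/5\\4/5&1/5\end{pmatrix},\qquad f_1(x)=\tfrac34x^2,\qquad f_2(x)=\tfrac14x^2.$$

*With exact gradients and any sufficiently small $\gamma>0$, $|\mathbb Ex_g^t|$ grows geometrically.*

Hence Theorems 1–3 of [1] fail as stated. Their proofs replace sampled averages by expectations inside squared norms. This example exploits a negative eigenvalue of $W$. Our main result does not need one.

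**Theorem 1 (Instability).** *Under Assumptions 1 and 2, let $\sigma=0$, $S\ge2$, $h\ge2$ and $\chi_-\ge C$. For every $0<\gamma\le cr/(KL)$, SD-GT satisfies one of the following:*

1. *No client ever deviates: $x^{t,K+1}=x_g^{t+1}$ almost surely for all $t$.*
2. *The variance blows up: $\sum_t(1+r)^{-t}\,\mathbb E|x_g^t-\mathbb Ex_g^t|^2=\infty$.*

*On every such network, the second case occurs for some strongly convex quadratics.*

For large $C$, this range of $\gamma$ contains the entire range $\gamma\le p^2q/(945KL)$ used in [1].

For the converse, write $\mathcal E_t=\mathbb Ef(x_g^t)-f^\star$ and

$$V=\frac{L\gamma\sigma^2}{Sh}+(1+\chi_+)\frac{L^2K\gamma^2\sigma^2}{r}.$$

**Theorem 2 (Convergence).** *Under Assumptions 1 and 2, let $\chi_+\le c$ and $\gamma\le c\min\{r,q\}/(KL)$. Then SD-GT satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E|\nabla f(x_g^t)|^2\lesssim\frac{\mathcal E_1}{K\gamma T}+V. \tag{9}$$

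*If also $|\nabla f|^2\ge2\mu(f-f^\star)$ with $0<\mu\le L$, as holds for $\mu$-strongly convex $f$, then*

$$\mathcal E_{T+1}\le(1-\mu K\gamma/2)^T\mathcal E_1+CV/\mu. \tag{10}$$

Multiplying both $h$ and $K$ by $b$ divides $\chi$ by $b^2$. For identical vertex-transitive subnets, the two theorems therefore locate the stability boundary in the $(h,K)$-plane up to a constant dilation.

**Corollary 1 (Sampling thresholds).** *Let $S\ge2$. The conditions on $\chi_\pm$ in Theorems 1 and 2 hold in the following ranges. The first three rows use Metropolis weights.*

| Subnet graphs | Unstable | Convergent |
|---|---|---|
| Rings | $2\le h\le c(m/K)^{1/3}$ | $h\ge C(1+(m/K)^{1/3})$ |
| Bounded degree | rings, as above | $h\ge C(1+(m/K)^{1/3})$ |
| Square two-dimensional tori | — | $h\ge C$ |
| Any, under Assumption 2 | $2\le h\le c\sqrt m$, for some $W$ with $\nu=1/2$ | $h\ge C\sqrt m$ |

The threshold is caused by the report (4).

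**Theorem 3 (Gradient reports).** *With (7) in place of (4), Theorem 2 holds for every $h\ge1$, with no condition on $\chi_+$.*

The first term of $V$ involves the number $Sh$ of sampled clients, where [1] has $n$. For SD-GT this is unavoidable.

**Proposition 2 (Speedup).** *In Theorem 2, let $K=1$, $r\le1/2$, $x^0=0$ and $f_i(x)=Lx^2/2$, with additive gradient noise of variance $\sigma^2$. For all sufficiently small $\gamma$,*

$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E|\nabla f(x_g^t)|^2\gtrsim\frac{\|W-J\|_F^2}{n}\cdot\frac{L\gamma\sigma^2}{Sh}.$$

For Metropolis weights on large bounded-degree subnets, the first factor is bounded below by a constant.

### C. Proof Sketch and Key Intermediate Results

We measure the two halves of the feedback loop. A sampling error of variance one produces model displacements of variance about $m\chi$. Displacements of variance one produce sampling errors of variance about $1/m$. The loop gain is therefore about $\chi$.

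**Error recursions.** Let $H^t$ be reference gradients, chosen later, with $H^1=\nabla F(x^0)$. Write $\Delta H^t=H^{t+1}-H^t$, $P=W^K$ and $Q=\frac1K\sum_{k=1}^KW^k$. Define

$$\begin{gathered}e^t=x^{t,1}-x_g^t,\qquad u^t=\eta(y^t+JH^t-\bar H^t),\qquad \zeta^t=\eta(z^t+\Pi H^t),\\ \delta^{t,k}=\eta(g^{t,k}-H^t),\qquad \delta^t=\tfrac1K\textstyle\sum_k\delta^{t,k},\\ \phi^t=Q\zeta^t+\tfrac1K\textstyle\sum_kW^{K-k+1}\delta^{t,k},\qquad \psi^t=\eta\big(J\Delta H^t-\overline{\Delta H^t}\big).\end{gathered}$$

Then $e^1=u^1=\zeta^1=0$, and $J\phi^t=J\delta^t$. We drop $t$ and write $+$ for $t+1$. Since $\eta(g^k+y+z)=\delta^k+u+\zeta+\eta\bar H$, substitution in (3)–(6) gives

$$x^k-x_g=W^{k-1}e-\tfrac1K\textstyle\sum_{j<k}W^{k-j}(\delta^j+u+\zeta+\eta\bar H), \tag{11}$$

$$e^+=(I-D)(w-\bar\alpha),\qquad w:=x^{K+1}-x_g+\eta\bar G=Pe-Qu-\phi+\bar\phi, \tag{12}$$

$$u^+=(I-D)u+D(\alpha-\bar\alpha-J\phi+\bar\phi)+\psi, \tag{13}$$

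$$\zeta^+=W\zeta+(W-I)\delta+\eta\Pi\Delta H. \tag{14}$$

The two reports differ only in their disagreement:

$$v=(P-I)e+(I-Q)u-\Pi\phi\ \ \text{for (4)},\qquad v=-\Pi\delta-\zeta\ \ \text{for (7)}. \tag{15}$$

The first lemma concerns one subnet and one coordinate. Put $\kappa=\beta/(m-1)$, so that $\beta\le m\kappa\le1$.

**Lemma 1 (Sampling lemma).** *Let $\iota=D\mathbf 1$. Let $v\in\mathbb R^m$ have zero sum, and put $\alpha=v^\top\iota/h$. Let $A$ be symmetric and commute with $\Pi$.*

*(a) We have $\mathbb E\alpha^2=\kappa\|v\|_2^2/h$ and $\mathbb E[\alpha\iota]=\kappa v$. For fixed $b$,*

$$\mathbb E\|ANb\|_2^2=h\kappa\Big(\sum_i(A^2)_{ii}b_i^2-\|Ab\|_2^2/m\Big).$$

*(b) Both $\mathbb E[\alpha^2\|AN\mathbf 1\|_2^2]$ and $\mathbb E[\alpha^2\sum_i(A^2)_{ii}\iota_i]$ are at most*

$$\big(6r\operatorname{tr}A^2+\max_i(A^2)_{ii}\big)\,\mathbb E\alpha^2.$$

*(c) If $2\le h\le m/2$, then for every affine map $\mathcal A$,*

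$$\mathbb E\|\alpha AN\mathbf 1-\mathcal A(\iota)\|_2^2\ge\big(\tfrac18\|A\|_F^2-C\|A\|_2^2\big)\|v\|_2^2/m^2.$$

Part (a) and independence across subnets give

$$\mathbb E|\alpha|^2=(m\kappa/h)\,\mathbb E|v|^2,\qquad \mathbb E|\bar\alpha|^2=\mathbb E|\alpha|^2/S. \tag{16}$$

They also split (12) and (13) into conditional means and innovations:

$$e^+=\beta w+\kappa v/S+\xi_e,\qquad u^+=\beta u-r(J\phi-\bar\phi)+\psi+\kappa(1-1/S)v+\xi_u, \tag{17}$$

$$\begin{aligned}\xi_e&=-Nw-\beta\bar\alpha+[N\bar\alpha-\kappa v/S],\\ \xi_u&=-N(u+J\phi-\bar\phi)+r(\alpha-\bar\alpha)+[N(\alpha-\bar\alpha)-\kappa(1-1/S)v].\end{aligned} \tag{18}$$

Each of the six terms in (18) is a martingale difference.

**Norms and filters.** Put $\theta=\eta L$ and $\omega=\min\{r,q\}$, and fix $\rho\in[1-\omega/8,2]$. For a random sequence $b$, let

$$\|b\|_T^2=\sum_{t=1}^T\rho^{-t}\,\mathbb E|b^t|^2.$$

We omit $T$ when it is fixed. The filter $\mathcal F_A$ maps $b$ to the sequence $\sum_{j=0}^{t-2}A^jb^{t-1-j}$. Its *gain* is its operator norm. Write $\mathcal B=\mathcal F_\beta$ and $\mathcal P=\mathcal F_{\beta P}$. All filters below commute with one another and with both averaging operations. The filter $\beta Q\mathcal P\mathcal B$ has kernel

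$$A_j=\frac{\beta^j}{K}\sum_{k=1}^{jK}W^k.$$

Let $\Lambda=\sum_{j\ge0}\rho^{-j-1}A_j^2$, with diagonal blocks $\Lambda_s$.

**Lemma 2 (Filter lemma).**

*(a) For a scalar $|a|<\sqrt\rho$, the gain of $\mathcal F_a$ is at most $(\sqrt\rho-|a|)^{-1}$. On martingale differences it is at most $(\rho-a^2)^{-1/2}$. For $\mathcal B$, these bounds are $\lesssim1/r$ and $\lesssim1/\sqrt r$.*

*(b) The filters $(I-P)\mathcal P$, $(I-Q)\mathcal P$, $(I-P)\mathcal F_P$ and $(I-W)\mathcal F_W$ have gain $\lesssim1$. The filter $\Pi\mathcal F_W$ has gain $\lesssim1/q$. Also $\|\mathcal Pb\|\lesssim\|\mathcal Bb\|$.*

*(c) We have $\Lambda_s\preceq Cm^2R_s^2/r$. If $\rho=1+r\le3/2$, then $\operatorname{tr}\Lambda_s\gtrsim(m^2\chi_--4m)/r$.*

**Lemma 3 (Decomposition lemma).** *Let $M=\mathcal P\xi_e-\beta Q\mathcal P\mathcal B\xi_u$. For either report,*

$$\|e-M\|\lesssim\|\mathcal B\phi\|+\|\psi\|/r^2+\|\mathcal Pv\|/h.$$

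*For report (4), $\|\mathcal Pv\|\lesssim\|e\|+\|u\|+\|\mathcal B\phi\|$. Both bounds also hold when every variable is centered at its mean.*

**Lemma 4 (Amplification lemma).** *Let $T<\infty$, and put*

$$\Phi=\|\mathcal B\phi\|+\|\phi\|/\sqrt r+\sqrt{m\chi_+}\,\|J\phi\|+\|\psi\|/r^2.$$

*For either report,*

$$\|u\|\lesssim\|\alpha\|+\|J\phi\|+\|\psi\|/r, \tag{19}$$

$$\|e\|+\|u\|\lesssim\sqrt{m(\chi_++1/h)}\,\|\alpha\|+\|\mathcal Pv\|/h+\Phi. \tag{20}$$

Theorem 2 follows by closing the loop in (20). For Theorem 1 we must exclude cancellations on both halves of the loop. Two consecutive reports determine the gossip displacement, so it cannot be hidden from the server. The part of $M$ that is quadratic in the sample is orthogonal to all the affine terms, so it cannot be cancelled.

### D. Learning-Efficiency Co-Optimization

The controller of [1] chooses the sampling rate and $K$ by geometric programming, and its feasible set includes unstable choices. On bounded-degree subnets, Corollary 1 identifies the missing constraints for fixed parameters as $h\ge C$ and $h^3K\ge Cm$. Since $p\asymp h/m$, both can be written as monomial constraints in $(p,K)$.

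## V. Rate Comparisons with Related Works

Table I lists the rounds needed for an average squared gradient norm of at most $\epsilon$, omitting the factor $L\mathcal E_1$. Our rows follow from (9) by taking the largest admissible $\gamma$ with $V\lesssim\epsilon$.

**Table I.** Non-convex round complexity.

| Result | Rounds | Scope |
|---|---|---|
| Stated in [1] | $\frac{\sigma^2}{nK\epsilon^2}+\frac{\sigma}{p^2q\sqrt K\epsilon^{3/2}}+\frac1{p^2q\epsilon}$ | expected model; fails in general |
| Theorem 2 | $\frac{\sigma^2}{ShK\epsilon^2}+\frac{\sigma}{\sqrt{pK}\epsilon^{3/2}}+\big(\frac1p+\frac1q\big)\frac1\epsilon$ | actual model; $\chi_+\le c$ |
| Theorem 3 | $\frac{\sigma^2}{ShK\epsilon^2}+\frac{\sigma\sqrt{1+\chi_+}}{\sqrt{pK}\epsilon^{3/2}}+\big(\frac1p+\frac1q\big)\frac1\epsilon$ | actual model; all $h$ |

For strongly convex problems with exact gradients, (10) gives $O\big(\frac L\mu(\frac1p+\frac1q)\log\frac1\epsilon\big)$ rounds. The step size in Theorem 3 of [1] leads to a dependence on $L/\mu$ that is at least quadratic. The bounds of [4] for replying only to sampled clients retain heterogeneity terms of order $\epsilon^{-3/2}$ even when $\sigma=0$. We do not claim that our rates are optimal among all algorithms.

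## VI. Conclusion

SD-GT has a sampling threshold that small step sizes do not remove. We located it up to constants, proved convergence above it, and eliminated it by changing the report. Theorem 1 concerns second moments and requires $h\ge2$. It remains open to determine the almost-sure behavior, to treat $h=1$, and to close the gap between $\chi_-$ and $\chi_+$ on strongly inhomogeneous networks.

## Appendix A: Proof of General Lemmas

### A. Proof of Lemma 1

Let $\pi_k\le r^k$ be the probability that $k$ given clients are all sampled. Put

$$\begin{gathered}c_1=\pi_1-\pi_2=h\kappa,\qquad c_2=\pi_2-2\pi_3+\pi_4=c_1\frac{(h-1)(m-h-1)}{(m-2)(m-3)},\\ c_3=\pi_1-3\pi_2+2\pi_3,\qquad c_4=c_1-6c_2.\end{gathered}$$

The covariance of $\iota$ is $c_1\Pi$, which gives (a).

A mixed moment of $\iota$ depends only on which indices coincide. By inclusion–exclusion it is a combination of products of Kronecker deltas, one for each partition of the index positions. With three indices, a pair and a singleton have coefficient $\pi_2-\pi_3$, and the full block has $c_3$. With four indices, each pairing has coefficient $c_2$, and the full block has $c_4$. A singleton contributes nothing when summed against an array with zero sum in that index.

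Let $B=A\Pi$ and $Y=h\alpha AN\mathbf 1=(v^\top\iota)B\iota$. For any $B'$ with $B'\mathbf 1=0$, these rules give

$$\begin{aligned}\mathbb E\|Y\|_2^2&=c_2\big(\|B\|_F^2\|v\|_2^2+2\|Bv\|_2^2\big)+c_4\textstyle\sum_i(B^2)_{ii}v_i^2,\\ \mathbb E[\iota_i(v^\top\iota)^2]&=(\pi_2-\pi_3)\|v\|_2^2+c_3v_i^2,\\ \mathbb E\langle Y,B'\iota\rangle&=c_3\textstyle\sum_iv_i(BB')_{ii}.\end{aligned}$$

Part (b) follows from $(B^2)_{ii}\le(A^2)_{ii}$, from $c_3,c_4\le c_1$, and from

$$0\le c_2\le\pi_2-\pi_3=c_1\frac{h-1}{m-2}\le2rc_1.$$

For (c), every affine function of the sample is a constant plus some such $B'\iota$. The latter has mean zero and second moment $c_1\|B'\|_F^2$. Also $\mathbb EY=c_1Bv$. By Cauchy–Schwarz, the projection of $Y$ onto affine functions has second moment at most

$$c_1^2\|Bv\|_2^2+(c_3^2/c_1)\textstyle\sum_i(B^2)_{ii}v_i^2.$$

For $2\le h\le m/2$ we have $c_2\ge r^2/8$ and $c_1\ge r/2$. Each of $c_1,c_3,c_4$ is $r+O(r^2)$, so $c_4-c_3^2/c_1=O(r^2)$. The residual second moment is therefore at least $r^2(\|B\|_F^2/8-C\|A\|_2^2)\|v\|_2^2$. Use $\|B\|_F^2\ge\|A\|_F^2-\|A\|_2^2$ and divide by $h^2$. ∎

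### B. Proof of Lemma 2

Part (a) follows by summing a geometric series, using the triangle inequality in general and orthogonality for martingale differences.

For (b), diagonalize $W$. On an eigenvector with eigenvalue $\lambda$, treating $\lambda\ge0$ and $\lambda<0$ separately gives

$$0\le1-Q\lesssim1-P,\qquad 1-\lambda\lesssim1-P\lesssim1-|P|. \tag{21}$$

The five listed filters vanish when $\lambda=1$. Otherwise $|\lambda|\le1-q/2$. Every $|a|\le1-\omega/2$ satisfies $\sqrt\rho-|a|\ge\frac34(1-|a|)$. So (a) and (21), together with its case $K=1$, give the stated gains. The last claim follows from the identity $\mathcal P=\mathcal B-\beta(I-P)\mathcal P\mathcal B$.

For (c), put $g=K(1-\lambda)$. The corresponding eigenvalue of $m^2R_s^2$ is $(r+g)^{-2}$. We have $|A_j|\le\beta^j\min\{j,2/g\}$ and $\beta^2/\rho\le1-r$, which give the upper bound.

If $\lambda\ge1/2$, then $A_j\ge\frac14\beta^j\min\{j,1/g\}$. Summing over $1/r\le j\le3/r$ gives $\Lambda\gtrsim r^{-1}(r+g)^{-2}$. The eigenvalues below $1/2$ contribute at most $4m$ to $m^2\operatorname{tr}R_s^2$. ∎

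### C. Proof of Lemma 3

Solving (17) from $e^1=u^1=0$ gives

$$e-M=\mathcal P\big[\kappa v/S-\beta(\phi-\bar\phi)\big]+\beta Q\mathcal P\mathcal B\big[r(J\phi-\bar\phi)-\psi-\kappa(1-1/S)v\big].$$

Apply Lemma 2(a,b) and $\kappa/r\le1/h$. The second bound follows from (15) and Lemma 2(b). Both identities are linear with deterministic coefficients, and $\mathbb EM=0$, so they may be centered. ∎

### D. Proof of Lemma 4

Let $b=\alpha-\bar\alpha-J\phi+\bar\phi$, and let $U$ be any fixed diagonal matrix. The first two terms of (13) have disjoint supports, so

$$\sqrt\rho\,\|Uu\|\le\big(\beta\|Uu\|^2+\|UDb\|^2\big)^{1/2}+\|U\psi\|.$$

Since $\rho-\beta\ge7r/8$, this implies

$$\|Uu\|\lesssim\|UDb\|/\sqrt r+\|U\psi\|/r. \tag{22}$$

As $b$ is constant on subnets, $|Db|^2=r|b|^2$. Taking $U=I$ proves (19).

Next we bound $M$. By Lemma 2(a),

$$\|\mathcal PNw\|^2\le\frac{r\beta}{\rho-\beta^2}\|w\|^2\le\frac8{15}\|w\|^2.$$

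The other terms of $\xi_e$ have norm $\lesssim\|\alpha\|$. Hence

$$\|\mathcal P\xi_e\|\le\tfrac34\big(\|e\|+\|u\|+\|\phi\|\big)+C\|\alpha\|/\sqrt r. \tag{23}$$

By orthogonality, $\|\beta Q\mathcal P\mathcal B\xi_u\|\le\|\Lambda^{1/2}\xi_u\|$. Lemma 2(c) gives

$$r\operatorname{tr}\Lambda_s+\max_i(\Lambda_s)_{ii}\lesssim m^2\chi_+,\qquad \|\Lambda\|_2\lesssim r^{-3}.$$

Now take $U=\mathrm{diag}(\Lambda_{ii}^{1/2})$. Every sequence $b'$ that is constant on subnets satisfies $r\|Ub'\|^2\lesssim m\chi_+\|b'\|^2$. Use Lemma 1(b) for a subnet's own sampling error, and independence for the errors of the other subnets. This gives

$$\|\Lambda^{1/2}N(\alpha-\bar\alpha)\|+\|UD(\alpha-\bar\alpha)\|\lesssim\sqrt{m\chi_+}\,\|\alpha\|.$$

Subtracting a conditional mean cannot increase a second moment, so this controls the third term of $\xi_u$. The second term contributes $\lesssim\|\alpha\|/\sqrt r$. By Lemma 1(a) and (22), the first contributes at most

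$$\sqrt r\,\|U(u+J\phi-\bar\phi)\|\lesssim\sqrt{m\chi_+}\,\big(\|\alpha\|+\|J\phi\|+\|\psi\|/r\big).$$

Combine these bounds with (19), (23) and Lemma 3, using $m\chi_+\le2/r^2$. Moving $\frac34\|e\|$ to the left gives (20). ∎

## Appendix B: Proofs of Theorems and Corollaries

### A. Proof of Theorem 1

Take $H^t=\nabla F(x^0)$, so that $\psi=0$, and take $\rho=1+r$. Write $b^\circ=b-\mathbb Eb$. Since $\chi_-\le m/h^2$, a large $C$ ensures that $m$ is large and $r\le1/2$.

Suppose the series in the theorem is finite. By (6) and (16), the variance of $x_g^{t+1}$ is at least $\mathbb E|\alpha^t|^2/S$. Thus $\Gamma:=\sqrt m\,\|\alpha\|_\infty$ is finite, where the subscript means $T=\infty$. By (16), $\|v\|_\infty\asymp\sqrt r\,\Gamma$. We will show that $\Gamma=0$.

**Step 1: The gradient terms are small.** Let

$$Z_T=\|e^\circ\|_T+\|u^\circ\|_T,\qquad X_T=\max_{k\le K}\|(x^{\cdot,k})^\circ\|_T.$$

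Smoothness gives $\|(\delta^{\cdot,k})^\circ\|_T\le\theta X_T$. By (14) and Lemma 2(b), $\|\zeta^\circ\|_T+\|\phi^\circ\|_T\lesssim\theta X_T$.

By (6), $x_g^\circ=\mathcal F_1(\bar\alpha-\bar\delta^\circ)$. Lemma 2(a) gives $\|x_g^\circ\|_T\lesssim\Gamma+\theta X_T/r$. Inserting these bounds in (11) and using $\theta\le cr$, we obtain $X_T\lesssim Z_T+\Gamma$. Hence

$$\|\phi^\circ\|_T\lesssim\theta(Z_T+\Gamma). \tag{24}$$

**Step 2: The reports reveal the displacement.** Put $o=v+\Pi\phi=(P-I)e+(I-Q)u$. Let $\mathbb E_t$ denote expectation over the sample of round $t$. Substituting (17) gives

$$\mathbb E_to^+=\beta Po+\beta(I-P)(u+\phi)+\kappa\big[(1-1/S)(I-Q)-(I-P)/S\big]v.$$

Center this identity and solve for $(I-P)u^\circ$. Then use $(I-P)e=(I-Q)u-o$ and (21). The result is

$$\|(I-P)u^\circ\|_T+\|(I-P)e^\circ\|_T\lesssim\sqrt r\,\Gamma+\|\phi^\circ\|_{T+1}. \tag{25}$$

By (21) and Assumption 2,

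$$((I-P)^2)_{ii}\ge(1-P_{ii})^2\gtrsim(1-W_{ii})^2\ge\nu^2.$$

For large $m$, Lemma 1(a) therefore gives $\mathbb E|(I-P)Nw|^2\gtrsim r\,\mathbb E|w|^2$. The rest of $(I-P)\xi_e$ has second moment at most $4r\,\mathbb E|\alpha|^2$. The variance of $(I-P)e^+$ is at least $\mathbb E|(I-P)\xi_e|^2$. With (25), these facts yield

$$\|w\|_T\lesssim\Gamma+\|\phi^\circ\|_{T+2}/\sqrt r. \tag{26}$$

Equations (12) and (15) give $\|e\|_T\le\|w\|_T+\|\alpha\|_T$ and $u=v-w+e-J\phi+\bar\phi$. So (24) and (26) imply

$$Z_T\le C_1\Gamma+C_1c\,Z_{T+2},$$

where $C_1$ depends only on $\nu$.

We also have a crude growth bound. By (6) and (11)–(16), one round changes the root mean square of $(e,u,\zeta,x_g-x^0)$ by at most an absolute factor plus a fixed additive term. Hence $Z_T=O(C_2^T)$ for an absolute constant $C_2>1$. Choose $c$ with $C_1cC_2^2\le1/2$ and iterate the last display. This gives $Z_T\le2C_1\Gamma$ for all $T$.

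The centered form of Lemma 3, together with (24), now gives

$$\|M\|_\infty\lesssim\Gamma. \tag{27}$$

**Step 3: Sampling errors are amplified.** By orthogonality of martingale differences,

$$\|M\|_\infty^2=\sum_{t\ge1}\sum_{j\ge0}\rho^{-t-j-1}\,\mathbb E\big|(\beta P)^j\xi_e^t-A_j\xi_u^t\big|^2.$$

Fix a subnet $s$. Condition on the past and on the other subnets' samples. By (18), the restriction of $(\beta P)^j\xi_e-A_j\xi_u$ to this subnet is an affine function of its sample plus

$$\alpha_sB_jN\mathbf 1,\qquad B_j=(\beta P)^j/S-(1-1/S)A_j,$$

where $\alpha_s$ is the subnet's sampling error and all matrices are restricted to the subnet. We have $\|B_j\|_2\le(j+1)\beta^j$. Since $S\ge2$, also $\|B_j\|_F^2\ge\|A_j\|_F^2/8-m\beta^{2j}$. Lemma 2(c) and $r^{-3}\le m^2/r$ give

$$\sum_j\rho^{-j-1}\big(\tfrac18\|B_j\|_F^2-C\|B_j\|_2^2\big)\ge\frac{m^2}r(c'\chi_--C'),$$

where $C$ is the constant of Lemma 1(c), and $c',C'$ depend only on $\nu$. Apply that lemma and sum over coordinates, subnets and rounds. For large $\chi_-$,

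$$\|M\|_\infty^2\gtrsim\chi_-\|v\|_\infty^2/r\asymp\chi_-\Gamma^2.$$

When $\chi_-$ exceeds a constant, this is compatible with (27) only if $\Gamma=0$. Then $Z_T=0$, and (24) and (26) give $w=0$. Since $x^{t,K+1}-x_g^{t+1}=w^t-\bar\alpha^t$, the first alternative holds.

**Step 4: The second alternative occurs.** As $\chi_->2$, the matrix $W$ has an eigenvector $b$ with eigenvalue $\lambda\in(0,1)$. Rescale so that $L=2$. Take $x^0=1$ and $f_i(x)=(1+\varepsilon b_i)x^2/2$ with $\varepsilon$ small. Then $y^1=0$ and $z^1=-\varepsilon b$. If $K=1$, the first round ends in exact consensus and leaves both trackers unchanged.

After $k\le\max\{K,2\}$ local steps, the models therefore equal $(1-\gamma)^k\mathbf 1+\varepsilon s_kb+O(\varepsilon^2)$, where

$$s_0=0,\qquad s_{k+1}=\lambda\big[(1-\gamma)s_k+\gamma(1-(1-\gamma)^k)\big].$$

Since $s_k>0$ for $k\ge2$, the clients disagree at the end of a round for all small $\varepsilon\ne0$. ∎

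### B. Proof of Theorems 2 and 3

Fix a finite $T$ and take $\rho=1-\mu\eta/2$, with $\mu=0$ for (9). Since $\theta\le c\omega$, this $\rho$ is admissible. We take the reference gradients at a smoothed server model:

$$\hat x^1=x^0,\qquad \ell^t=x_g^t-\hat x^t,\qquad \hat x^{t+1}=\hat x^t+\omega\ell^t,\qquad H^t=\nabla F(\hat x^t).$$

Define

$$\begin{gathered}X=\max_{k\le K}\|x^{\cdot,k}-x_g\|,\qquad Y=\frac\theta r(X+\|\ell\|),\qquad \mathcal G=\|\nabla f(x_g)\|,\\ \tau^2=\frac{\eta^2\sigma^2}K\sum_{t=1}^T\rho^{-t},\qquad \tau_+=\tau\sqrt{(1+\chi_+)/r}.\end{gathered}$$

**Step 1: The gradient terms.** Apart from gradient noise, each $\delta^{\cdot,k}$ has norm at most $rY$. Also $\eta\|\Delta H\|\le\theta\omega\|\ell\|\le\omega rY$, so $\|\psi\|\le r^2Y$.

By (14) and Lemma 2(b), each of $\delta,\zeta,\phi$ is a sequence of norm $\lesssim rY$ plus at most two noise terms. Each noise term is a filter of gain $\lesssim1$ applied to a martingale difference of norm at most $\tau$. These filters commute with $\mathcal B$. Hence, for $b\in\{\delta,\zeta,\phi\}$,

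$$\|b\|\lesssim rY+\tau,\qquad \|\mathcal Bb\|\lesssim Y+\tau/\sqrt r. \tag{28}$$

Independence across clients gives $\|J\phi\|=\|J\delta\|\le rY+\tau/\sqrt m$. Therefore $\Phi\lesssim Y+\tau_+$.

**Step 2: The sampling loop.** We claim that, in both theorems,

$$\sqrt m\,\|\alpha\|\lesssim Y+\tau/\sqrt r,\qquad \|e\|+\|u\|\lesssim Y+\tau_+. \tag{29}$$

For report (7), equations (15), (16) and (28) give $\|\alpha\|\lesssim(rY+\tau)/\sqrt h$ and $\|\mathcal Pv\|\lesssim Y+\tau/\sqrt r$. Then (29) follows from (20) and $r\chi_+\le2$.

For report (4), rewrite (12) as

$$e=\mathcal F_P\big[-Qu-\phi+\bar\phi-Dw-(I-D)\bar\alpha\big].$$

Since $\|Dw\|=\sqrt r\,\|w\|$, Lemma 2(b) and (15) give

$$\|v\|\lesssim\sqrt r\,\|e\|+\|u\|+\|\phi\|+\|\alpha\|.$$

Now use $\sqrt h\,\|\alpha\|\le\|v\|$ and (19). The condition $\chi_+\le c$ forces $h\ge c^{-1/2}$, so the terms in $\|\alpha\|$ on the right can be absorbed. This gives $\sqrt m\,\|\alpha\|\lesssim\|e\|+\Phi$.

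Insert this bound in (20), along with the bound on $\|\mathcal Pv\|$ from Lemma 3. As $\chi_++1/h$ is small, we get $\|e\|+\|u\|+\sqrt m\,\|\alpha\|\lesssim\Phi$. Here $\tau_+\asymp\tau/\sqrt r$, so (29) follows.

**Step 3: The server's motion.** Write (6) as $x_g^+-x_g=-\eta\hat g+\xi_g$, where $\hat g$ averages the exact local gradients over clients and local steps. Then $\xi_g$ is a martingale difference, and $\|\hat g-\nabla f(x_g)\|\le LX$. By (11), (16), (28) and (29),

$$X\lesssim Y+\tau_++\eta\mathcal G,\qquad \|\xi_g\|^2\lesssim(Y^2+\tau^2/r)/n.$$

Since $\ell=\mathcal F_{1-\omega}(-\eta\hat g+\xi_g)$, Lemma 2(a) gives

$$\|\ell\|\lesssim(\eta\mathcal G+\theta X)/\omega+\|\xi_g\|/\sqrt\omega.$$

Substituting into the definition of $Y$,

$$Y\lesssim\frac{\theta\eta}{r\omega}\mathcal G+\vartheta(Y+\tau_+),\qquad \vartheta=\frac\theta r\Big(1+\frac1{\sqrt{n\omega}}\Big).$$

From $\theta\le c\omega$ and $rn=Sh\ge1$ we get $\vartheta\le2c$ and $\vartheta^2\lesssim\theta n$. Absorbing $\vartheta Y$, we conclude that

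$$LX\lesssim c\,\mathcal G+L\tau_+,\qquad L\|\xi_g\|^2\lesssim c\,\eta\mathcal G^2+\eta L^2\tau_+^2+\frac{L\tau^2}{Sh}. \tag{30}$$

The hidden constants do not depend on $c$.

**Step 4: Descent.** Smoothness, $\theta\le1/2$ and $|\nabla f|^2\ge2\mu(f-f^\star)$ give

$$\mathcal E_{t+1}\le\rho\,\mathcal E_t-\tfrac\eta4\mathbb E|\nabla f(x_g^t)|^2+\tfrac\eta2\mathbb E|\hat g^t-\nabla f(x_g^t)|^2+L\,\mathbb E|\xi_g^t|^2.$$

Multiply by $\rho^{-t}$, sum over $t$, and apply (30) with $c$ small:

$$\rho^{-T}\mathcal E_{T+1}+\tfrac\eta8\mathcal G^2\le\mathcal E_1+C\eta V\sum_{t=1}^T\rho^{-t}.$$

For $\mu=0$ this gives (9). For $\mu>0$, use $\sum_{t\le T}\rho^{T-t}\le2/(\mu\eta)$ to obtain (10). ∎

### C. Proof of Corollary 1

On a ring, $1-\lambda_j\asymp(j/m)^2$ for $|j|\le m/2$. Summing (2) gives

$$\chi\asymp h^{-2}+\sqrt{m/(Kh^3)}.$$

Rings are vertex-transitive, so this proves the first row.

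For the next two rows, let $\mu_i$ be the spectral measure of $I-W_s$ at vertex $i$. Then

$$(R_s^2)_{ii}=\int(h+mKx)^{-2}\,d\mu_i(x).$$

Suppose that $\mu_i[0,x]\lesssim1/m+x^a$ for all $i$, where $0<a\le1$. A dyadic summation starting at $x=r/K$ gives $\chi_+\lesssim h^{-2}(1+m(r/K)^a)$. On square tori, counting Fourier modes gives $a=1$, so $\chi_+\lesssim1/h$.

On bounded-degree graphs we obtain $a=1/2$ by the argument of [16]. Project the $i$th basis vector onto the eigenspaces of $I-W_s$ in $[0,x]$, and normalize it to a unit vector $b$. Then $b_i^2=\mu_i[0,x]=:s$, and $b^\top(I-W_s)b\le x$.

At most $4/s$ vertices have $|b_j|\ge\sqrt s/2$. If $s>4/m$, a path of at most $4/s$ edges joins $i$ to a vertex below this level. Every edge has weight at least $\nu$, so Cauchy–Schwarz gives $x\ge\nu s^2/16$. Thus $s\le4/m+4\sqrt{x/\nu}$, which proves the second row.

In the last row, convergence follows from $\chi_+\le2m/h^2$. For instability, let $m$ be even and put

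$$W_s=(1-\varepsilon)W'+\varepsilon\mathbf 1\mathbf 1^\top/m,\qquad \varepsilon=1/(mK),$$

where $W'$ averages disjoint pairs of clients. Half the eigenvalues satisfy $mK(1-\lambda)\le1$, so $\chi\ge m/(2(h+1)^2)$. ∎

### D. Proof of Proposition 1

Here $y=0$, and the second eigenvalue of $W$ is $\lambda=-3/5$. Let $b$ be half the difference of the two local models. Let $s$ be half the difference of the two entries of $g+z$. Both start at zero.

Resetting client $i$ changes its model by $x_g^t-x_i^{t,1}$. Averaging over the two choices of $i$ shows that the server model and the mean local model have the same expectation, which we call $x$. Writing $b$ and $s$ also for their expectations, we get

$$\begin{aligned}x^+&=x-\gamma(x+b/2),\\ b^+&=(\lambda-\tfrac12)b-\gamma\lambda s,\\ s^+&=\lambda s+(b^+-b)+\tfrac12(x^+-x).\end{aligned}$$

Put $a(Z)=(Z-\lambda+\frac12)(Z-\lambda)+\gamma\lambda(Z-1)$ and $a_0=\gamma^2\lambda/4$. Solving for the generating function gives

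$$\sum_{t\ge1}\mathbb Ex_g^t\,Z^{-t}=\frac{a(Z)-a_0}{(Z-1)(a(Z)-a_0)+\gamma a(Z)}.$$

A common root of numerator and denominator would force $a_0=0$, so there is none. As $\gamma\to0$, the denominator tends to $(Z-1)(Z+3/5)(Z+11/10)$. For small $\gamma$ there is thus a unique dominant pole, which is simple and close to $-11/10$. ∎

### E. Proof of Proposition 2

Use the notation of Appendix B-B with $\rho=1$. The disagreement $v^t$ contains the fresh gradient noise multiplied by $-\gamma(W-J)$. By (16),

$$\mathbb E|\xi_g^t|^2\ge\mathbb E|\bar\alpha^t|^2\ge b:=\frac{\gamma^2\sigma^2\|W-J\|_F^2}{2Shn}.$$

For these losses, $x_g=\mathcal F_{1-\theta}(\xi_g-\theta\bar e)$. Lemma 2(a) and (30) give

$$L\|\mathcal F_{1-\theta}\xi_g\|\le\mathcal G+LX\lesssim\mathcal G+L\tau_+.$$

By orthogonality, $\liminf_TT^{-1}\|\mathcal F_{1-\theta}\xi_g\|_T^2\ge b/(2\theta)$. If $b>0$, then $L^2b/\theta$ has order $\gamma$, whereas $L^2\tau_+^2/T$ has order $\gamma^2$. The claim follows for small $\gamma$, and it is trivial if $b=0$. ∎
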